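\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sharpP}{\ensuremath{\mathsf{\#P}}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{Finite-State Control Improvisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory an improviser needs. Control improvisation asks for random words from the language of an automaton, most of them admissible, with no word having probability above a bound $\rho$. Suppose the language and the admissibility predicate are given by nondeterministic automata whose product has $m$ states, and the words have length at most $n$ over a fixed alphabet. We show that every feasible instance can be solved with the relaxed bound $\rho^{1-\gamma}$ by a Markov chain with $\poly(n)\cdot m^{O(1/\gamma)}$ states. For fixed $\gamma>0$ the chain can be found in deterministic polynomial time. We then prove unconditionally that the exponent is optimal up to a constant factor. There is a constant $c>0$ such that, for $m^{-c}\le\gamma\le c$, some binary instances require $m^{c/\gamma}$ states, even if the improviser has unlimited time and need only be admissible with probability $m^{-c}$. It follows that, in the same range of $\gamma$, determinizing or disambiguating an $m$-state binary automaton with finite language $L$ while keeping $|L|^{1-\gamma}$ of its words costs $m^{\Theta(1/\gamma)}$ states in the worst case.
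\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the memory needed for \emph{control improvisation}, a problem introduced by Fremont, Donz\'e, Seshia, and Wessel~\cite{fdsw}. An instance consists of an automaton, an admissibility predicate, and two numbers $\epsilon$ and $\rho$. An \emph{improviser} is a randomized algorithm whose output is always accepted by the automaton, is admissible with probability at least $1-\epsilon$, and equals no particular word with probability above $\rho$.

The problem grew out of machine improvisation of music, where the improviser is a Markov chain: one builds a factor oracle from a reference melody, puts probabilities on its transitions, and plays the labels of a random walk~\cite{assayag}. For finite languages given by deterministic automata, the polynomial-time scheme of~\cite{fdsw} also returns a random walk. Such an improviser commits to each letter as it goes and remembers only its current state. This is what one wants from a small device that accompanies a performer or steers a robot.

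For nondeterministic automata, a walk can favor the words that have many runs, and even deciding feasibility is \sharpP-hard~\cite{fdsw}. That result concerns the time needed to \emph{find} an improviser. It does not say whether a small one \emph{exists}. We therefore ask:
\begin{quote}
Does a nondeterministic specification always have a small Markov chain as an improviser? If not, how much randomness must be given up to obtain one?
\end{quote}
The bound $\rho$ demands $\log(1/\rho)$ bits of min-entropy, so giving up a fraction $\gamma$ of the randomness means replacing $\rho$ by $\rho^{1-\gamma}$. Our answer is that, for automata whose product has $m$ states and words of length at most $n$, this takes $\Theta(\gamma^{-1}\log m)$ bits of memory in the worst case, up to an additive $O(\log n)$. The upper bound holds for all $\gamma\in(0,1)$ over any fixed alphabet. The lower bound holds for $m^{-c}\le\gamma\le c$, where $c$ is a very small absolute constant.

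The closest algorithmic work is on counting and sampling the words of a nondeterministic automaton. Improving on a quasi-polynomial algorithm~\cite{ksm}, Arenas et al.~\cite{acjr} gave a fully polynomial randomized approximation scheme and a corresponding sampler, which have since been made faster~\cite{mcm,mdc}. These samplers are built by randomized algorithms and use polynomially many bits of working memory. Our construction is less accurate, but it is deterministic and needs logarithmic memory for fixed $\gamma$. Our lower bound shows that $m^{\Omega(1)}$ bits are unavoidable at their level of accuracy.

The closest lower bounds are those of Chattopadhyay, Goodman, and Zuckerman~\cite{cgz} for sampling in small space (see also~\cite{bkmo}) and of de Colnet and Mengel~\cite{dcm} for approximate knowledge compilation. Both use error-correcting codes as hard targets, whereas our targets must have small nondeterministic automata. Lower bounds for unambiguous automata~\cite{leung,gky} concern exact recognition or separation, and do not let the automaton discard almost all of the language. Our proof builds on the observation, going back to Razborov~\cite{razborov} and developed by Klauck~\cite{klauck}, that a large rectangle cannot control the size of the intersection of two sets. It also uses the dense-source decompositions of~\cite{glmwz,gpw}. We know of no earlier bounds on the trade-off considered here.

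Our results are as follows:
\begin{itemize}
\item A deterministic algorithm that converts a nondeterministic automaton into a deterministic one with $\poly(n)\cdot m^{O(1/\gamma)}$ states, keeping at least $|L|^{1-\gamma}$ of its $|L|$ words of length at most $n$ (Sec.~\ref{sec:upper});
\item For every fixed $\gamma>0$, a deterministic polynomial-time scheme that solves feasible nondeterministic instances by a Markov chain, with $\rho$ relaxed to $\rho^{1-\gamma}$ (Sec.~\ref{sec:upper});
\item An unconditional lower bound of $m^{c/\gamma}$ states for both tasks when $m^{-c}\le\gamma\le c$, and a lower bound of $2^{m^{\Omega(1)}}$ states for coming within a factor $m^c$ of the optimal $\rho$ (Sec.~\ref{sec:lower}).
\end{itemize}
Sec.~\ref{sec:conclusion} summarizes the bounds and lists open questions. Four lemmas of Sec.~\ref{sec:lower} are proved in the Appendix.

\section{Background and Problem Definition}
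\label{sec:prelim}

We first recall the control improvisation problem and then define the memory of an improviser.

\subsection{Control Improvisation}

We write DFA and NFA for deterministic and nondeterministic finite automata. Automata have one initial state and no empty transitions, and a DFA may have missing transitions. An NFA is \emph{unambiguous} if no word has two accepting runs. Logarithms are binary. For a distribution $D$ we write $\max D$ for the largest probability of a single outcome. We use explicit length bounds, as in the extended version~\cite{fds} of~\cite{fdsw}.

\begin{definition}
An \emph{instance} $\mathcal{C}$ consists of NFAs $\mathcal{I}$ and $\mathcal{S}$ over an alphabet $\Sigma$, length bounds $n_0\le n$ in unary, and rationals $\epsilon\in[0,1]$ and $\rho\in(0,1]$. The set $I$ of \emph{improvisations} consists of the words of $L(\mathcal{I})$ with length in $[n_0,n]$. The \emph{admissible} ones form $A=I\cap L(\mathcal{S})$. An \emph{$(\epsilon',\rho')$-improviser} is a randomized algorithm whose output distribution $D$ satisfies
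\[
D(I)=1,\qquad D(A)\ge1-\epsilon',\qquad \max D\le\rho'.
\]
The instance is \emph{feasible} if it has an $(\epsilon,\rho)$-improviser.
\end{definition}

For an instance, $m\ge2$ denotes an upper bound on the product of the numbers of states of $\mathcal{I}$ and $\mathcal{S}$. By \cite[Theorem~3.1]{fdsw}, the instance is feasible if and only if
\begin{equation}\label{eq:feasible}
|I|\ge1/\rho\quad\text{and}\quad|A|\ge(1-\epsilon)/\rho.
\end{equation}
The original definition has no length bounds. When $L(\mathcal{I})$ is finite, it is recovered by taking $n_0=0$ and $n=m$.

\subsection{Finite-State Improvisers}

\begin{definition}
A \emph{generator} is a finite Markov chain with a start state and a halting state, the latter reached with probability 1, in which every transition prints one letter or nothing. Parallel transitions are allowed.
\end{definition}

A randomized algorithm that halts with probability 1, draws fresh random bits, writes to a one-way write-only output, and has $b$-bit configurations is a generator with $2^b$ states. Our lower bound holds in a stronger model, which also has a free clock.

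\begin{definition}
A distribution on $\Sigma^n$ has \emph{width at most $s$} if it is the law of $w_1\cdots w_n$ in a random sequence $z_0,(w_1,z_1),\dots,(w_n,z_n)$ such that the $z_i$ lie in a set of at most $s$ states, and the law of $(w_i,z_i)$ given the past depends only on $i$ and $z_{i-1}$.
\end{definition}

If a generator with $s$ states only prints words of length $n$, its output has width at most $s$: let $z_i$ be its state just after the $i$th letter.

We will use the standard random walk on an acyclic DFA with nonempty language~\cite{hickey,fdsw}. Let $p_v$ be the number of words accepted from the state $v$. At $v$, take each transition $v\to v'$ with probability $p_{v'}/p_v$, and halt with probability $1/p_v$ if $v$ is accepting. This generator outputs a uniformly random accepted word. Applied to the unrolling of an unambiguous automaton with $s$ states, the same weights show that the uniform distribution on its words of length $n$ has width at most $s$.

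\paragraph{Running Example.}
Suppose we want binary words of length 4 in which some 1 is echoed two steps later. An NFA with states $0,1,2,3$ waits in state 0, guesses the first 1 by moving to state 1, moves to state 2 on any letter, and reads the echo to enter the accepting state 3, where it stays. There are 7 such words, so $\rho=1/7$ is feasible. But there are 8 accepting runs, two of them on $1111$. A walk that is uniform on runs achieves only $\rho=1/4$.

\section{Existence of Small Improvisers}
\label{sec:upper}

The subset construction removes ambiguity by remembering every state that a prefix can reach. We remember less, by merging many prefixes and retaining one state that they share. Layer-by-layer merging is familiar from approximate counting for knapsack problems~\cite{knapsack}, where the states are linearly ordered. Here there is no such order, and a merge may lose a factor of about $m$ in the number of words. We pay for this loss with a superlinear potential, which rewards collecting many words in one node.

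\begin{theorem}\label{thm:det}
Let $\mathcal{M}$ be an NFA with at most $m$ states, let $L$ be the set of its words with length in $[n_0,n]$, and let $g\ge2$ be an integer. There is an acyclic DFA with at most
\[
(n+1)\,(1+n\log|\Sigma|)\cdot m(4m)^g
\]
states that accepts a set $L'\subseteq L$ with $|L'|\ge|L|^{1-1/g}$. It can be constructed in deterministic time polynomial in $n$, $|\Sigma|$, and $(4m)^g$.
\end{theorem}

\begin{proof}
Put $p=g/(g-1)$ and $\tau=(4m)^g$. For a set $R$ of states of $\mathcal{M}$, let $L_i(R)$ be the set of words of length $i$ that can lead $\mathcal{M}$ to some state in $R$.

We build the DFA in layers $0,\dots,n$, and call its states \emph{nodes}. The \emph{weight} $w_v\ge1$ of a node $v$ is the number of words leading to it. Each node also has a nonempty \emph{label} $S_v$, a set of states of $\mathcal{M}$, such that every word leading to $v$ can lead $\mathcal{M}$ to every state in $S_v$. We maintain the invariant
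\begin{equation}\label{eq:invariant}
\sum_{v\text{ in layer }i,\ S_v\cap R\ne\emptyset}w_v^{\,p}\ \ge\ |L_i(R)|\qquad\text{for every set }R.
\end{equation}
Layer 0 is a single node labelled by the initial state. Each later layer is built in two steps.

\emph{Extension.} For every node $v$ of layer $i$ and every letter $a$, create a node reached from $v$ on $a$. It has weight $w_v$, and its label is the set of $a$-successors of states in $S_v$. Omit it if that set is empty. Let $R_a$ be the set of states with an $a$-successor in $R$. The new label meets $R$ exactly when $S_v$ meets $R_a$, and $|L_{i+1}(R)|=\sum_a|L_i(R_a)|$. Hence \eqref{eq:invariant} holds for the new layer.

\emph{Reduction.} Class $j$ consists of the nodes of the new layer with weight in $[2^j,2^{j+1})$. We process the classes in increasing order, each as follows.

While some state $u$ of $\mathcal{M}$ occurs in the labels of at least one but fewer than $\tau$ of the remaining nodes of the class, set those nodes aside. Each state triggers this at most once, so fewer than $m\tau$ nodes are set aside. They are kept unchanged. Let $V$ be the set of nodes that remain, and let $n_u$ be the number of them whose label contains $u$. Then $n_u=0$ or $n_u\ge\tau$ for every $u$.

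For each $u$ with $n_u>0$, choose a group of $\lfloor n_u/m\rfloor$ nodes of $V$ whose labels contain $u$, with all groups disjoint. This can be done greedily in nondecreasing order of $n_u$, since at most $(m-1)n_u/m$ nodes have been used before the turn of $u$. Merge the group of $u$ into one node with label $\{u\}$, redirecting incoming transitions. Delete the nodes of $V$ that are in no group.

The node created for $u$ has weight $w\ge2^jn_u/(2m)\ge2^{j+1}$, so it belongs to a later class. Since $n_u\ge\tau=(4m)^{p/(p-1)}$, we also have
\[
w^p\ \ge\ 2^{(j+1)p}\left(\frac{n_u}{4m}\right)^p\ \ge\ 2^{(j+1)p}\,n_u .
\]
The nodes of $V$ contributed at most $\sum_{u\in R}2^{(j+1)p}n_u$ to the left side of \eqref{eq:invariant}. The merged nodes contribute at least as much, so the invariant is preserved.

Weights never exceed $|\Sigma|^n$, so there are at most $1+n\log|\Sigma|$ classes. Each ends with fewer than $m\tau$ nodes, which gives the bounds on size and time. Make a node accepting if it lies in a layer $i\ge n_0$ and its label contains an accepting state. Then $L'\subseteq L$. Summing \eqref{eq:invariant} over these layers, with $R$ the set of accepting states, gives
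\[
|L|\ \le\sum_{v\text{ accepting}}w_v^{\,p}\ \le\ \Big(\sum_{v\text{ accepting}}w_v\Big)^p=|L'|^p. \qedhere
\]
\end{proof}

\begin{remark}
Counting $L'$ gives a deterministic polynomial-time approximation scheme for $\log|L|$ whenever $L$ is nonempty.
\end{remark}

\paragraph{Running Example.}
The prefixes $01$ and $11$ have labels $\{0,1\}$ and $\{0,1,2\}$. Merging them into a node labelled $\{1\}$ forgets that $11$ can reach state 2, and loses the word $1110$. The algorithm makes merges of this kind only for groups large enough to pay for the loss.

\medskip
Applying the theorem to both $I$ and $A$ gives our improvisation scheme.

\begin{theorem}\label{thm:scheme}
There is a deterministic algorithm that, given an instance $\mathcal{C}$ and $\gamma\in(0,1)$, runs in time $\poly(|\mathcal{C}|)\cdot m^{O(1/\gamma)}$ and does one of the following:
\begin{itemize}
\item it returns a generator with $\poly(n,|\Sigma|)\cdot m^{O(1/\gamma)}$ states that is an $(\epsilon,\rho^{1-\gamma})$-improviser for $\mathcal{C}$; or
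\item it correctly reports that $\mathcal{C}$ is infeasible.
\end{itemize}
The expected time to run the generator satisfies the same bound as the algorithm.
\end{theorem}

\begin{proof}
Let $g=\ceil{1/\gamma}$ and $\rho_*=\rho^{1-1/g}\le\rho^{1-\gamma}$. Apply Theorem~\ref{thm:det} to $\mathcal{I}$ and to the product of $\mathcal{I}$ and $\mathcal{S}$. This gives acyclic DFAs for sets $I'\subseteq I$ and $A'\subseteq A$, and a product construction gives one for $I'\setminus A'$. Compute $a=|A'|$ and $b=|I'\setminus A'|$, and test whether
\[
a+b\ge1/\rho_*\quad\text{and}\quad a\ge(1-\epsilon)/\rho_*.
\]
After raising both sides to the power $g$, these are comparisons of rationals. If $\mathcal{C}$ is feasible then both hold, because \eqref{eq:feasible} gives
\[
a+b\ge|I|^{1-1/g}\ge1/\rho_*,\qquad a\ge\big((1-\epsilon)/\rho\big)^{1-1/g}\ge(1-\epsilon)/\rho_*.
\]
So if either test fails we report infeasibility.

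Otherwise let $\theta=\max\{1-\epsilon,\ a/(a+b)\}$. The generator runs the uniform walk for $A'$ with probability $\theta$, and otherwise runs the uniform walk for $I'\setminus A'$. An empty set is chosen with probability 0. The output lies in $I$ and is admissible with probability at least $1-\epsilon$. A word of $A'$ has probability $\theta/a\le\rho_*$, and a word of $I'\setminus A'$ has probability $(1-\theta)/b\le1/(a+b)\le\rho_*$. All transition probabilities are rationals with polynomially many bits, and $(4m)^g=m^{O(1/\gamma)}$, so the size and time bounds follow.
\end{proof}

The algorithm may succeed on an instance that is infeasible at the original $\rho$. It therefore does not decide the \sharpP-hard feasibility problem.

\section{Limits of Finite-State Improvisers}
\label{sec:lower}

We now show that the exponent $1/\gamma$ is needed, by any improviser and however it is found.

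\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Whenever $m^{-c}\le\gamma\le c$, there are a binary NFA $\mathcal{M}$ with at most $m$ states and a length $\ell\le m$ such that the following holds for every integer $r\ge1$. The set $A=L(\mathcal{M})\cap\{0,1\}^{r\ell}$ is nonempty, and every distribution $D$ on $\{0,1\}^{r\ell}$ of width at most $m^{c/\gamma}$ with $D(A)\ge m^{-cr}$ satisfies
\[
\max D\ >\ \frac{\max\{|A|^\gamma,\ m^{cr}\}}{|A|}.
\]
For $r=1$, the set $A$ is also the language of an acyclic NFA with at most $m$ states.
\end{theorem}

We have not optimized the constant, and the result should be read asymptotically. The proof gives $c=2^{-300}$.

\begin{corollary}\label{cor:ci}
Let $m^{-c}\le\gamma\le c$. There is a feasible binary instance with $n\le m$ and $\epsilon=0$ for which every generator that is a $(1-m^{-c},\rho^{1-\gamma})$-improviser has more than $m^{c/\gamma}$ states. For all large $m$, there is also such an instance for which every generator that is a $(1-m^{-c},m^c\rho)$-improviser has more than $m^{cm^c}$ states. In both cases, either one of $\mathcal{I}$ and $\mathcal{S}$ can be taken to be a one-state DFA.
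\end{corollary}

\begin{proof}
Let one automaton be $\mathcal{M}$ and let the other accept every word. Take $n_0=n=\ell$ and $\rho=1/|A|$, and apply Theorem~\ref{thm:lower} with $r=1$. For the second statement use $\gamma=m^{-c}$.
\end{proof}

\begin{corollary}\label{cor:det}
Let $s(m,\gamma)$ be the least $s$ such that, for every binary NFA with at most $m$ states and finite language $L$, some DFA with at most $s$ states accepts a subset of $L$ of size at least $|L|^{1-\gamma}$. Then $s(m,\gamma)=m^{\Theta(1/\gamma)}$ for $m^{-c}\le\gamma\le c$. The same is true with unambiguous automata in place of DFAs.
\end{corollary}

\begin{proof}
For the upper bound use Theorem~\ref{thm:det} with $n_0=0$, $n=m$, and $g=\ceil{1/\gamma}$. For the lower bound take the acyclic NFA of Theorem~\ref{thm:lower}. If an unambiguous automaton with $s$ states accepts at least $|A|^{1-\gamma}$ words, all in $A$, then the uniform distribution $D$ on them has width at most $s$ and $\max D\le|A|^\gamma/|A|$. Hence $s>m^{c/\gamma}$.
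\end{proof}

\subsection{The Hard Automata}

In the running example, a word is accepted if its two halves both have a 1 at some position, and the word $1111$ is overweighted because this happens twice. We use an algebraic version of this language, in which short words have many positions at which they can match.

Fix a power of two $\sigma\ge64$, and put
\[
k=\sigma^{48},\qquad j=k/4,\qquad N=k^2,\qquad q=\sigma^8N,\qquad Q=q^8=\sigma^{832}.
\]
Let $\Tr:\F_Q\to\F_q$ be the trace, and fix a set $\Lambda\subseteq\F_Q$ of $N$ points. Let $P$ be the set of the $Q^k$ polynomials over $\F_Q$ of degree less than $k$. A point $a\in\Lambda$ is a \emph{hit} for $(x,y)\in P\times P$ if
\[
\Tr\big(x(a)\,y(a)\big)=1.
\]
Let $U\subseteq P\times P$ be the set of pairs with at least one hit.

For uniformly random $x$ and $y$, each point is a hit with probability $(1-1/Q)/q$, and any $k$ of these events are independent. Since $N/q=\sigma^{-8}$, inclusion--exclusion gives
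\begin{equation}\label{eq:U}
|U|/Q^{2k}\ \ge\ \sigma^{-8}(1-1/Q)-\sigma^{-16}/2\ \ge\ 1/(2\sigma^8).
\end{equation}

For $x,y\in P^T$ we call $(x_i,y_i)$ the $i$th \emph{block}, and we write $U^T$ for the set of pairs $(x,y)$ all of whose blocks lie in $U$. A \emph{product distribution} on $P^T\times P^T$ is one under which $x$ and $y$ are independent. The core of the lower bound is the following direct product statement.

\begin{proposition}\label{prop:core}
Let $T\ge1$, and let $D$ be a mixture of at most $Q^{kT/2^{25}}$ product distributions on $P^T\times P^T$. If $D(U^T)\ge\sigma^{-T}$, then $\max D>\sigma^T/|U|^T$.
\end{proposition}

We first deduce the theorem. The passage from small width to a mixture of products is standard~\cite{krvz,cgz}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=2^{-300}$, and let $\sigma$ be the largest power of two with $1664\,\sigma^{48}\le1/\gamma$. Then $\sigma\ge64$ and
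\[
2^{-59}/\gamma<k\le1/(1664\,\gamma).
\]
Also $Q\le\gamma^{-18}\le m^{18c}$, so $Q^4\le m$. Let $t\ge1$ be the largest integer with $Q^{4t}\le m$. Then $m<Q^{8t}$, and consequently
\begin{equation}\label{eq:params}
m^{c/\gamma}\le Q^{kt/2^{26}}\qquad\text{and}\qquad m^c\le\sigma^t.
\end{equation}

Encode a polynomial by the $k\log Q$ bits of its coefficients in a fixed basis over $\F_2$. A \emph{round} is a word $x_1\cdots x_t\,y_1\cdots y_t$ encoding $2t$ polynomials. Its length is $\ell=2tk\log Q\le Q^t$.

At the start of a round, $\mathcal{M}$ guesses points $a_1,\dots,a_t\in\Lambda$. It keeps track of its position and of running sums for the $2t$ values $x_i(a_i)$ and $y_i(a_i)$. This is possible because each value is an $\F_2$-linear function of the bits. At the end of the round it returns to its initial state if every $a_i$ is a hit for $(x_i,y_i)$, and otherwise has no transition. The initial state is the only accepting state. For the acyclic version we use a separate final state instead. In either case there are at most $\ell N^tQ^{2t}\le Q^{4t}\le m$ states.

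Let $T=rt$. Collecting the first halves of the $r$ rounds into $x\in P^T$ and the second halves into $y\in P^T$ identifies $A$ with $U^T$. Suppose $D$ has width at most $s=m^{c/\gamma}$. Conditioned on the states at the $2r-1$ boundaries between half-rounds, the half-rounds are independent, and so $x$ and $y$ are independent. By \eqref{eq:params}, $D$ is thus a mixture of at most $s^{2r}\le Q^{kT/2^{25}}$ product distributions, and $D(A)\ge m^{-cr}\ge\sigma^{-T}$.

Proposition~\ref{prop:core} gives $\max D>\sigma^T/|A|$. Finally, $\sigma^T\ge m^{cr}$ by \eqref{eq:params}, and $\sigma^T\ge|A|^\gamma$ because $|A|\le Q^{2kT}=\sigma^{1664kT}$.
\end{proof}

The idea behind the proposition is as follows. An improviser with little memory can secure a hit only by carrying its location across the middle of the round. It has almost no control over the other points. A block with $j+1$ hits can then arise with any one of them as the intended hit, and so it is overweighted by a factor of about $j$. We must show that these factors multiply over many blocks.

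\subsection{Cells and Exceptional Blocks}

For $J\subseteq\Lambda$, write $x|_J$ for the values of $x$ on $J$. The first lemma is a version of the density-restoring partitions of~\cite{glmwz,gpw}.

\begin{lemma}\label{lem:cells}
Let $\mu$ be a distribution on $P$ and let $1\le h\le k/16$. Then $P$ can be partitioned into the \emph{heavy set} $\{x:\mu(x)>Q^{h-k}\}$, a \emph{remainder} of probability at most $Q^{-h}$, and \emph{cells} of positive probability. Each cell $C$ has a set $B(C)\subseteq\Lambda$ of at most $8h$ points such that
\[
\mu\big(x|_J=z\ \big|\ C\big)\le Q^{-3|J|/4}
\]
for all $J\subseteq\Lambda\setminus B(C)$ with $|J|\le k/2$ and all $z\in\F_Q^J$.
\end{lemma}

We fix one such \emph{$h$-partition} for every $\mu$ and $h$. A polynomial in the heavy set or the remainder is called \emph{exceptional}.

Let $f_J(x,y)=q^{|J|}$ if every point of $J$ is a hit for $(x,y)$, and $f_J(x,y)=0$ otherwise. The next lemma is the usual extractor estimate for the inner product~\cite{cg}. It says that within a pair of cells, hits outside the sets $B(C)$ behave like random ones.

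\begin{lemma}\label{lem:hits}
Let $C$ and $C'$ be cells of distributions $\mu$ and $\nu$, and draw $x$ from $\mu(\cdot\mid C)$ and $y$ from $\nu(\cdot\mid C')$ independently. If $J\subseteq\Lambda\setminus(B(C)\cup B(C'))$ and $|J|\le k/2$, then
\[
\E_x\big|\E_yf_J(x,y)-1\big|\le(1+1/q)^{|J|}-1,
\]
and likewise with $x$ and $y$ exchanged. In particular, each point outside $B(C)\cup B(C')$ is a hit with probability at most $2/q$.
\end{lemma}

Now let $\mu$ be a distribution on $P^T$ and let $x\in\supp\mu$. For each $i$, take the $h$-partition of the conditional law $\mu_i=\mu(\cdot\mid x_1,\dots,x_{i-1})$ of $x_i$. We say that block $i$ is \emph{exceptional for $x$} if $x_i$ is exceptional in this partition, and in that case we put $B_i(x)=\emptyset$. Otherwise $B_i(x)=B(C)$, where $C$ is the cell containing $x_i$. Let $e(x)$ be the number of exceptional blocks. We call $\mu$ \emph{$h$-flat} if $\max\mu\le Q^{hT/100-kT}$, and we call a product distribution $h$-flat if both factors are.

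\begin{lemma}\label{lem:few}
If $25\le h\le k/16$ and $\mu$ is $h$-flat, then $\Pr_{x\sim\mu}[e(x)\ge T/10]\le(4/Q)^T$.
\end{lemma}

\subsection{Multiplying the Loss}

Let $W_0(x,y)$ be the average of $f_J(x,y)$ over all $J\subseteq\Lambda$ of size $j+1$. It vanishes unless there are at least $j+1$ hits. Since $j+1\le k$, its mean under the uniform distribution is at most 1. On $P^T\times P^T$ define
\[
W(x,y)=\prod_{i=1}^T\big(1+W_0(x_i,y_i)\big),\qquad\text{so that}\qquad\sum_{x,y}W(x,y)\le2^TQ^{2kT}.
\]
We will show that $W$ has large mean under $D$, which forces $\max D$ to be large.

For fixed $\gamma$, the field has constant size while $T$ grows. The errors in Lemma~\ref{lem:hits} would accumulate if we applied it to all blocks at once, and conditioning on many hits in one block could distort the later blocks. We avoid both problems by introducing the hits through a coupling that leaves the laws of $x$ and $y$ exactly unchanged. In the next two lemmas, all partitions are $(k/16)$-partitions.

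\begin{lemma}\label{lem:couple}
Let $\mu$ and $\nu$ be distributions on $P$, and suppose some point $a$ is a hit for every pair in $\supp\mu\times\supp\nu$. There is a function $K\ge0$ on $\supp\mu\times\supp\nu$ such that:
\begin{enumerate}
\item[(a)] $K(x,y)\mu(x)\nu(y)$ is a distribution with marginals $\mu$ and $\nu$;
\item[(b)] $K\le101(1+W_0)$ everywhere;
\item[(c)] under the distribution in (a), the probability that neither $x$ nor $y$ is exceptional and $K(x,y)>2W_0(x,y)/j$ is at most $0.04$.
\end{enumerate}
\end{lemma}

Call a product distribution on $P^T\times P^T$ \emph{pinned} if there are a set $G$ of at least $T/2$ indices and points $a_i$ for $i\in G$, such that $a_i$ is a hit in block $i$ for every pair in its support.

\begin{lemma}\label{lem:pinned}
If $\mu\otimes\nu$ is pinned and $(k/16)$-flat, then $\E_{\mu\otimes\nu}W\ge(\sigma^{12}/202)^T$.
\end{lemma}

\begin{proof}
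We define a distribution $\Gamma$ on pairs $(x,y)$ block by block. Given the first $i-1$ blocks, let $\mu_i$ and $\nu_i$ be the conditional laws of $x_i$ under $\mu$ and of $y_i$ under $\nu$. Every pair in $\supp\mu_i\times\supp\nu_i$ extends to a pair in $\supp\mu\times\supp\nu$. So for $i\in G$, Lemma~\ref{lem:couple} applies with the point $a_i$ and gives a function $K_i$. For $i\notin G$ let $K_i=1$. Draw $(x_i,y_i)$ from $K_i\cdot(\mu_i\otimes\nu_i)$. Then
\[
\Gamma(x,y)=\mu(x)\,\nu(y)\prod_iK_i(x_i,y_i).
\]
By (a), the law of $x_i$ given both pasts is $\mu_i$, which depends only on the past of $x$. Hence $x$ has law $\mu$ under $\Gamma$, and likewise $y$ has law $\nu$. Lemma~\ref{lem:few} therefore bounds each of $\E_\Gamma e(x)$ and $\E_\Gamma e(y)$ by $T/10+T(4/Q)^T\le0.11\,T$.

Let $X$ be the number of $i\in G$ with $K_i(x_i,y_i)\le2W_0(x_i,y_i)/j$. By (c),
\[
\E_\Gamma X\ \ge\ 0.96\,|G|-0.22\,T\ \ge\ T/4.
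\]
On the support of $\Gamma$, the ratio $(1+W_0)/K_i$ is at least $j/2$ in the blocks counted by $X$. By (b) it is at least $1/101$ in every block. Jensen's inequality gives
\[
\E_{\mu\otimes\nu}W\ \ge\ \E_\Gamma\frac{W}{\prod_iK_i}\ \ge\ 101^{-T}\,\E_\Gamma(j/2)^X\ \ge\ 101^{-T}(j/2)^{T/4}.
\]
Finally, $(j/2)^{1/4}=(\sigma^{48}/8)^{1/4}\ge\sigma^{12}/2$.
\end{proof}

It remains to split $D$ into product distributions so that the pinned, flat ones have enough weight.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Suppose for contradiction that $\max D\le\sigma^T/|U|^T$. By \eqref{eq:U},
\begin{equation}\label{eq:atoms}
\max D\le(2\sigma^9)^TQ^{-2kT}.
\end{equation}
Put $\theta=\sigma^{-T}$, $h_1=k/2^{17}$, and $h_2=k/16=2^{13}h_1$. Note that $h_1\ge200$.

\emph{Step 1: flat components.} Consider any expression of $D$ as a mixture of product distributions. If a component of weight $\pi$ is not $h$-flat, one factor has an outcome of probability above $Q^{hT/100-kT}$, and the other has one of probability at least $Q^{-kT}$. By \eqref{eq:atoms},
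\begin{equation}\label{eq:nonflat}
\pi\le(2\sigma^9)^TQ^{-hT/100}.
\end{equation}
The given mixture has at most $Q^{h_1T/256}$ components. Those that are not $h_1$-flat therefore have total weight at most
\[
(2\sigma^9)^TQ^{-h_1T/200}\le(2\sigma^9/Q)^T\le\theta/8.
\]

\emph{Step 2: locating the hits.} Fix an $h_1$-flat component $\mu\otimes\nu$, and use $h_1$-partitions. Call block $i$ \emph{stray} if it is exceptional for neither $x$ nor $y$ and has a hit outside $B_i(x)\cup B_i(y)$. This event depends only on the first $i$ blocks. Given the first $i-1$ blocks, it has probability at most $2N/q=2\sigma^{-8}$ by Lemma~\ref{lem:hits}. A union bound over sets of $\ceil{T/4}$ blocks shows that at least $T/4$ blocks are stray with probability at most
\[
2^T(2\sigma^{-8})^{T/4}\le(3/\sigma^2)^T\le\theta/8.
\]
By Lemma~\ref{lem:few}, the probability that $e(x)\ge T/10$ or $e(y)\ge T/10$ is at most $2(4/Q)^T\le\theta/8$.

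If none of these events occurs and $(x,y)\in U^T$, then at least $T-T/4-T/5\ge T/2$ blocks have a hit inside $B_i(x)\cup B_i(y)$. So if we draw a component of the given mixture and then a pair from it, this conclusion holds with probability at least $\theta-3\theta/8$.

\emph{Step 3: refining the mixture.} For each component, again using $h_1$-partitions, define the \emph{record} of $(x,y)$ to consist of the sets $B_i(x)$ and $B_i(y)$ together with the values of both $x_i$ and $y_i$ on $B_i(x)\cup B_i(y)$, for all $i$. The pairs with a given record form a Cartesian product, since each entry of a fixed record imposes a condition on $x$ alone or on $y$ alone. Conditioning a component on its record thus gives another product distribution.

In each block there are at most $(N+1)^{16h_1}\le Q^{16h_1}$ choices for the two sets and at most $Q^{32h_1}$ choices for the values. We have therefore written $D$ as a mixture of at most $Q^{h_1T/256}\cdot Q^{48h_1T}\le Q^{49h_1T}$ product distributions.

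The record determines which points of $B_i(x)\cup B_i(y)$ are hits. By Step~2, the pinned components of the new mixture have total weight at least $5\theta/8$. Since $h_2/100>81h_1$, inequality \eqref{eq:nonflat} shows that the components that are not $h_2$-flat have total weight at most $(2\sigma^9)^TQ^{-32h_1T}\le\theta/8$. So the components that are both pinned and $h_2$-flat have total weight at least $\theta/2$.

\emph{Step 4: the contradiction.} By Lemma~\ref{lem:pinned} and \eqref{eq:atoms},
\[
\Big(\frac{\sigma^{11}}{404}\Big)^T\le\frac\theta2\Big(\frac{\sigma^{12}}{202}\Big)^T\le\E_DW\le\max D\cdot\sum_{x,y}W(x,y)\le(4\sigma^9)^T.
\]
Thus $\sigma^2\le1616$, contrary to $\sigma\ge64$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We asked whether nondeterministic specifications have improvisers as simple as the random walks that motivated control improvisation. If any fixed fraction of the min-entropy may be given up, they have Markov chain improvisers of polynomial size, which can be found in deterministic polynomial time. The degree of the polynomial must grow in inverse proportion to that fraction. Table~\ref{table:summary} collects the bounds.

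\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c||c|c}
Automata & Probability bound & States sufficient & States necessary \\
\hline\hline
DFA & $\rho$ & $O(nm)$, by the walk of~\cite{fdsw} & \\
NFA & $\rho^{1-\gamma}$ & $\poly(n)\cdot m^{O(1/\gamma)}$ & $m^{c/\gamma}$ if $m^{-c}\le\gamma\le c$ \\
NFA & $m^c\rho$ & & $m^{cm^c}$ for large $m$
\end{tabular}
\caption{Worst-case size of a generator for a feasible binary instance. The lower bounds hold with $n\le m$, and even if the error probability is relaxed to $1-m^{-c}$.}
\label{table:summary}
\end{table}

Several questions remain. The constants in our two exponents are far apart, and we do not know the exact trade-off when $\gamma<m^{-c}$. Our lower bound relies on rare words, as the bound $\rho$ permits, so the answer may be different if randomness is measured by Shannon entropy. It would also be interesting to know how much min-entropy can be obtained without adding any states, by putting probabilities on the transitions of the given NFA as is done for factor oracles.

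\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $S$ initially be the complement of the heavy set. While $\mu(S)>Q^{-h}$, remove a cell from $S$ as follows. Choose a largest set $B\subseteq\Lambda$ with $|B|\le k$ for which some $z$ satisfies
\[
\mu(x|_B=z\mid S)\ge Q^{-3|B|/4}.
\]
The empty set qualifies, so $B$ exists. Remove $C=\{x\in S:x|_B=z\}$ and put $B(C)=B$.

Exactly $Q^{k-|B|}$ polynomials take the values $z$ on $B$, and each has conditional probability at most $Q^{2h-k}$ given $S$. Hence $Q^{-3|B|/4}\le Q^{2h-|B|}$, which gives $|B|\le8h\le k/2$.

Let $J$ be nonempty and disjoint from $B$, with $|J|\le k/2$. Then $|B|<|B\cup J|\le k$, so by the choice of $B$, for every $z'$,
\[
\mu(x|_J=z'\mid C)=\frac{\mu(x|_B=z,\ x|_J=z'\mid S)}{\mu(x|_B=z\mid S)}<\frac{Q^{-3(|B|+|J|)/4}}{Q^{-3|B|/4}}=Q^{-3|J|/4}.
\]
Each cell has positive probability, so the process ends. The final $S$ is the remainder.
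\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hits}]
Let $\psi$ be a nontrivial additive character of $\F_q$. Then $\chi=\psi\circ\Tr$ is a nontrivial additive character of $\F_Q$. By orthogonality and the $\F_q$-linearity of the trace,
\[
f_J(x,y)=\sum_{\xi\in\F_q^J}\psi\Big(-\sum_{a\in J}\xi_a\Big)\,\chi\Big(\sum_{a\in J}\xi_a\,x(a)\,y(a)\Big).
\]
The term $\xi=0$ equals 1. Fix $\xi$ with nonempty support $J'$, and for $u\in\F_Q^{J'}$ let
\[
H(u)=\E_y\,\chi\Big(\sum_{a\in J'}\xi_a\,u_a\,y(a)\Big).
\]
Parseval's identity and the cell property of $C'$ give
\[
\sum_u|H(u)|^2=Q^{|J'|}\sum_v\Pr\big[y|_{J'}=v\big]^2\le Q^{|J'|/4}.
\]
The cell property of $C$ then gives $\E_x|H(x|_{J'})|^2\le Q^{-|J'|/2}$, so $\E_x|H(x|_{J'})|\le Q^{-|J'|/4}=q^{-2|J'|}$. Fewer than $q^{|J'|}$ vectors $\xi$ have support $J'$. Summing over $\xi\ne0$ yields the bound
\[
\sum_{\emptyset\ne J'\subseteq J}q^{-|J'|}=(1+1/q)^{|J|}-1.
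\]
The argument is symmetric in $x$ and $y$. Taking $|J|=1$ shows that a single point is a hit with probability at most $(1+1/q)/q\le2/q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Given any past, $x_i$ lies in the remainder with probability at most $Q^{-h}$. By a union bound over sets of $\ceil{T/20}$ blocks, this happens in at least $T/20$ blocks with probability at most $2^TQ^{-hT/20}$.

Let $d(x)$ be the number of blocks in which $x_i$ is heavy. Every heavy set has at most $Q^{k-h}$ elements. So for any past, the sum of $Q^{h\cdot[x_i\text{ is heavy}]}$ over all $x_i\in P$ is at most $2Q^k$. Summing out $x_T,\dots,x_1$ in turn gives
\[
\sum_{x\in\supp\mu}Q^{h\,d(x)}\le(2Q^k)^T.
\]
Hence at most $2^TQ^{kT-hT/20}$ elements of the support have $d(x)\ge T/20$. By flatness, their total probability is at most $2^TQ^{hT/100-hT/20}=2^TQ^{-hT/25}$.

If $e(x)\ge T/10$, one of these two events occurs. Since $h\ge25$, their probabilities sum to at most $2(2/Q)^T\le(4/Q)^T$.
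\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
All functions below are defined on $\supp\mu\times\supp\nu$, and expectations are under $\mu\otimes\nu$. We first define a function $\varphi$ that nearly satisfies (a), and then correct it.

If $x$ or $y$ is exceptional, let $\varphi(x,y)=1$. If $x$ and $y$ lie in cells $C$ and $C'$, let $\varphi(x,y)$ be the average of $f_J(x,y)$ over all $j$-element subsets $J$ of
\[
\Lambda'=\Lambda\setminus\big(B(C)\cup B(C')\cup\{a\}\big).
\]
Note that $|\Lambda'|\ge N-1-k$.

\emph{Comparison with $W_0$.} Suppose neither $x$ nor $y$ is exceptional, and let $Z$ be the number of hits of $(x,y)$. Since $a$ is a hit, at most $Z-1$ hits lie in $\Lambda'$. A random $j$-subset of $N-1$ points avoids $k$ given points with probability at least $1-jk/(N-1)\ge1/2$. Therefore
\[
\varphi\ \le\ q^j\,\frac{\binom{Z-1}{j}}{\binom{N-1-k}{j}}\ \le\ 2q^j\,\frac{\binom{Z-1}{j}}{\binom{N-1}{j}}.
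\]
On the other hand,
\[
W_0\ =\ q^{j+1}\frac{\binom{Z}{j+1}}{\binom{N}{j+1}}\ \ge\ \frac{q(j+1)}{N}\cdot q^j\,\frac{\binom{Z-1}{j}}{\binom{N-1}{j}}.
\]
As $q\ge2N$, it follows that
\begin{equation}\label{eq:gain}
\varphi(x,y)\le W_0(x,y)/j\qquad\text{if neither $x$ nor $y$ is exceptional.}
\end{equation}

\emph{Correcting the marginals.} We use the rounding step for transport plans from~\cite{awr}. Let $\alpha(x)=\E_y\varphi(x,y)$ and $\beta(y)=\E_x\varphi(x,y)$. Apply Lemma~\ref{lem:hits} to each pair of cells and each $J$, and use the triangle inequality. This gives $\E|\alpha-1|\le\eta$ and $\E|\beta-1|\le\eta$, where
\[
\eta=(1+1/q)^j-1\le2j/q\le1/300.
\]
Put $\bar\alpha=\max\{1,\alpha\}$ and $\bar\beta=\max\{1,\beta\}$, and define
\[
\varphi'(x,y)=\frac{0.99\,\varphi(x,y)}{\bar\alpha(x)\,\bar\beta(y)}.
\]
Then $\varphi'\le\varphi$, and $\E_y\varphi'(x,y)\le0.99$ and $\E_x\varphi'(x,y)\le0.99$ for all $x$ and $y$ respectively. We have $1/(\bar\alpha\bar\beta)\ge1/\bar\alpha+1/\bar\beta-1$. Also $\E[\varphi/\bar\alpha]=\E\min\{1,\alpha\}\ge1-\eta$, and likewise for $\beta$, while $\E\varphi\le1+\eta$. Hence $\E\varphi'\ge0.99(1-3\eta)\ge0.98$, and
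\[
\kappa:=1-\E\varphi'\in[0.01,\,0.02].
\]
Let $u(x)=1-\E_y\varphi'(x,y)$ and $v(y)=1-\E_x\varphi'(x,y)$. Both take values in $[0,1]$ and have mean $\kappa$. Define
\[
K(x,y)=\varphi'(x,y)+u(x)\,v(y)/\kappa.
\]

For every $x$ we have $\E_yK(x,y)=(1-u(x))+u(x)=1$, and symmetrically for every $y$. This is (a).

Next, $K\le\varphi+100$, and $\varphi\le1+W_0$ by \eqref{eq:gain} and the definition of $\varphi$ on exceptional pairs. This gives (b).

For (c), consider the event $\varphi'<uv/\kappa$. On it $K\le2uv/\kappa$, so its probability under $K\cdot(\mu\otimes\nu)$ is at most $2\,\E[uv]/\kappa=2\kappa\le0.04$. Outside it $K\le2\varphi'\le2\varphi$. By \eqref{eq:gain}, this is at most $2W_0/j$ unless $x$ or $y$ is exceptional.
\end{proof}

\end{document}
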